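# Equilibrium via Quantiles: Finitely Many Agents with Probability Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exchange economy is studied in which finitely many agents have smooth, strictly concave utilities and smooth probability distortions of any shape, so that preferences need not be convex. The aggregate endowment has a density, an independent lottery is available, and integrability conditions hold. Exact Arrow–Debreu equilibria are shown to exist in two situations. In the first, the number of agents is arbitrary, and each agent separately satisfies a bound relating her appetite for gambling to the dispersion of the endowment. For a log-concave density and nondecreasing risk tolerances, it suffices that each agent would be in equilibrium alone. In the second, preferences come from a finite list, wealth is not concentrated, the per capita endowment is unbounded with a bounded density, and growth and tail conditions hold. Then every sufficiently large finite economy has an equilibrium. In explicit families the first condition is also necessary, and the tail condition is necessary apart from its borderline case. The results cover economies that have no comonotonic equilibrium and whose pricing kernels must have atoms. If the aggregate dividend is an increasing function of the terminal value of a scalar Brownian motion and the kernel is integrable, the equilibria are implemented by continuous trading, and the mutual fund theorem and the CAPM hold.

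**Key Words.** Arrow–Debreu equilibrium, quantile function, probability distortion, non-convex preference, side bet, risk aggregation, mutual fund theorem, CAPM.

## 1 Introduction

Portfolio choice under probability distortion is well understood for one agent who takes prices as given. He and Zhou (2011) treat a broad class of law-invariant criteria by optimising over quantile functions; related ideas appear in Dybvig (1988), Schied (2004), Carlier and Dana (2006) and Jin and Zhou (2008). They deduce a mutual fund theorem for deterministic opportunity sets, and offer it as a step towards equilibrium and a capital asset pricing model (CAPM) for markets shared by classical and behavioural agents. They also single out as a challenge the removal of their hypothesis that the pricing kernel has no atom. We shall see that the two problems are linked, because market clearing can force atoms on the kernel.

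The obstacle to an equilibrium theory is non-convexity. An agent with an inverse-S distortion overweights her best outcomes, and so wants to gamble even at fair odds. The general remedies give exact equilibria for a continuum of agents (Aumann 1966; for prospect theory, De Giorgi, Hens and Rieger 2010), or approximate equilibria for finitely many (Starr 1969).

For finitely many rank-dependent agents, the closest exact results are those of Xia and Zhou (2016), with a common distortion, and Jin, Xia and Zhou (2019), with heterogeneous ones. Both construct *comonotonic* equilibria, in which all payoffs rise with the aggregate endowment and nobody bets against anybody else. Boonen, Liu and Wang (2021) impose comonotonicity as a trading restriction. Betting is allowed by Araujo, Chateauneuf, Gama and Novinski (2018), who combine risk lovers with sufficiently wealthy risk averters, and by Beissner, Boonen and Ghossoub (2024), who find the Pareto optima of two agents without aggregate risk. Lauzier, Lin, Wakker and Wang (2026) obtain winner-take-all equilibria for identical inverse-S agents under small-stake conditions, and leave the general case open.

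Can finitely many heterogeneous gamblers clear their bets exactly? We show that they can, in a wide range of economies. Throughout, utilities are smooth and strictly concave, distortions are smooth, the aggregate endowment has a density, and an independent lottery is available; the precise hypotheses are Assumptions 1 and 2.

The relevant quantity is an agent's *gambling intensity* $g$, her risk tolerance times the Arrow–Pratt index of the concave part of her distortion. Let $H$ be the quantile function of the aggregate endowment. Roughly speaking, a comonotonic equilibrium among $n$ identical agents requires $H'\ge ng$. Our first main result, Theorem 2, requires only
$$\max_i g_i\le 1/J\le H'$$
for some concave function $J$. The number of agents has disappeared from the condition. For an exponential endowment, exponential utilities and a family of distortions containing inverse-S ones, the condition is necessary and sufficient for every $n$.

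Our second main result, Theorem 3, concerns large economies with finitely many preference types and no concentration of wealth. Suppose the per capita endowment is unbounded with a bounded density, gambling intensities grow at most linearly in wealth, and a tail condition holds. Then exact equilibria exist from some finite size onwards. For power utilities and power tails, reversing the tail inequality strictly rules out equilibrium at every size. Finally, Theorem 4 gives the mutual fund theorem and the CAPM when the aggregate dividend depends on one Brownian factor and the kernel is integrable.

The method has two stages. We first solve a convex equilibrium problem for quantile functions, which determines the law of each payoff. We must then construct random variables with these laws whose sum is exactly the endowment. Describing the possible sums of variables with given marginals is Open Problem 12 in Wang (2015); Mao, Wang and Wang (2019) solve it for three or more standard uniform marginals. We prove that the convex order is the only obstruction whenever a log-concave law lies, in dispersion, between the marginals and the sum. The proof cuts the endowment into tranches and assigns them by lottery.

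Section 2 sets up the quantile formulation of equilibrium, and Section 3 solves the clearing problem. Section 4 contains the existence theorems and their sharpness. Section 5 treats continuous trading, and Section 6 concludes.

## 2 An Equilibrium Formulation

### 2.1 The economy

There are $n$ agents on a probability space $(\Omega,\mathcal F,P)$. Agent $i$ owns a payoff $e_i\ge0$ with $P(e_i>0)>0$, and $e:=\sum_ie_i$. Let $\mathbb G$ be the set of nondecreasing, left-continuous functions from $(0,1)$ to $[0,\infty)$. The quantile function of $X\ge0$ is denoted by $G_X\in\mathbb G$. Integrals without limits are over $(0,1)$.

**Assumption 1** *The aggregate endowment $e$ has a finite mean and a density $f$. There is a uniform random variable $\xi$ independent of $e$.*

Write $F$ for the distribution function of $e$, and put $H:=G_e$ and $Z:=F(e)$. Then $Z$ is uniform, $H>0$ and $e=H(Z)$. In the Brownian model of Section 5 the variable $\xi$ exists automatically.

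Agent $i$ has the rank-dependent criterion (Quiggin 1982)
$$V_i(X):=U_i(G_X),\qquad U_i(G):=\int u_i(G(z))k_i(z)\,dz,\qquad k_i(z):=w_i'(1-z).\tag{1}$$
The value is $-\infty$ if the negative part of the integral diverges. Expected utility is the case $w_i(p)=p$.

**Assumption 2** *For each $i$:*

(i) *$u_i\in C^2(0,\infty)$, $u_i'>0$ and $u_i''<0$. The values $u_i(0)$ and $u_i'(0)$ are the right limits, possibly infinite.*

(ii) *$w_i\in C[0,1]\cap C^2(0,1)$, $w_i'>0$, $w_i(0)=0$ and $w_i(1)=1$.*

(iii) *For every $c>0$, the functions $u_i(cH(z))k_i(z)$ and $u_i(c/(1-z))k_i(z)$ are integrable.*

Part (iii) says that shares of the endowment and St Petersburg lotteries have finite value. It holds whenever $u_i$ is bounded. Both assumptions are in force throughout.

Define the risk tolerance, the index of the distortion and the gambling intensity by
$$\tau_i(x):=-\frac{u_i'(x)}{u_i''(x)},\qquad \kappa_i(z):=\left(-\frac{w_i''(1-z)}{w_i'(1-z)}\right)_+,\qquad g_i(x,z):=\tau_i(x)\kappa_i(z),\tag{2}$$
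with $g_i(0,z):=0$. Note that $\kappa_i=(k_i'/k_i)_+$, and that $g_i=0$ when $w_i$ is convex.

An *equilibrium* consists of a pricing kernel $\rho>0$, normalised by $E[\rho e]=1$, and payoffs $X_i\ge0$ with $\sum_iX_i=e$, such that $X_i$ maximises $V_i$ over all $X\ge0$ with $E[\rho X]\le E[\rho e_i]$.

### 2.2 Formulation via quantiles

A *quantile equilibrium* consists of $G_1,\dots,G_n\in\mathbb G$ and a nonincreasing, left-continuous $q:(0,1)\to(0,\infty)$ with $\int qH=1$, such that:

- **(Q1)** $G_i$ maximises $U_i$ over $\{G\in\mathbb G:\int qG\le y_i\}$, where $y_i:=E[q(Z)e_i]$.
- **(Q2)** With $\Gamma:=\sum_iG_i$, we have $\Delta(z):=\int_0^z(H-\Gamma)\ge0$ for all $z\in[0,1]$.

We call the connected components of $\{z\in(0,1):\Delta(z)>0\}$ the *betting intervals*. On these ranges of ranks the agents jointly demand more risk than the endowment contains.

Two identities will be useful. A nonnegative, nonincreasing, left-continuous $q$ can be written as $q(z)=\nu([z,1])$ for a measure $\nu$ on $(0,1]$, and then
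$$\int qG=\int_{(0,1]}\Big(\int_0^tG\Big)\nu(dt).\tag{3}$$
Next, if $\rho$ has the law of $q(Z)$ and $X\ge0$, then
$$E[\rho X]=\int qG_X+\int_0^\infty\!\!\int_0^\infty\min\{P(\rho>r,X>x),\,P(\rho\le r,X\le x)\}\,dx\,dr.\tag{4}$$
This form of the Hardy–Littlewood inequality follows by integrating
$$P(A\cap B)=(P(A)+P(B)-1)_++\min\{P(A\cap B),P(A^c\cap B^c)\}$$
with $A=\{\rho>r\}$ and $B=\{X>x\}$. It allows $\rho$ to have atoms.

**Lemma 1** *In a quantile equilibrium, $U_i(G_i)$ is finite, $\int qG_i=y_i$, $\Delta(1)=0$, and $q$ is constant on every betting interval.*

**Proof** By (Q2), $G_i(z)\le Ee/(1-z)$, so $U_i(G_i)<\infty$. Also $U_i(G_i)\ge U_i(y_iH)>-\infty$. The budget binds, since otherwise a small multiple of $H$ could be added. Hence $\int q\Gamma=1=\int qH$, and (3) gives $\nu(\{\Delta>0\})=0$. So $q$ is constant on betting intervals. If $\Delta(1)>0$, then $q$ would vanish near $1$, which is excluded. ∎

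**Proposition 1** *If $(\rho,X_1,\dots,X_n)$ is an equilibrium, then $\rho=q(Z)$ for a function $q$ such that $(q,G_{X_1},\dots,G_{X_n})$ is a quantile equilibrium.*

**Proof** Put $G_i:=G_{X_i}$. The probability space is atomless, so $\rho=q(Z')$ for a uniform $Z'$ and a nonincreasing, left-continuous $q$. The value $V_i(X_i)$ lies between $V_i(E[\rho e_i]e)$ and $V_i(e)$, so it is finite. The payoff $G_i(Z')$ cannot be cheaper than $X_i$, for the savings could be invested in $e$. Thus the double integral in (4) vanishes for $X=X_i$.

It follows that, for almost every $r$, the essential supremum of $X_i$ on $\{\rho>r\}$ is at most its essential infimum on $\{\rho\le r\}$. Summing over $i$ gives the same property for $e$. Since $e$ has no atom, $\{\rho>r\}=\{Z\le P(\rho>r)\}$ a.s. Hence $\rho=q(Z)$.

Now (Q1) holds because $G(Z)$ costs $\int qG$. Finally, $\sum_i\int_0^zG_i\le\sum_iE[X_i\mathbf 1_{Z\le z}]=\int_0^zH$, which is (Q2). ∎

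The quantile problem is convex. We solve it by a finite-dimensional approximation in the manner of Bewley (1972), using Theorem I of Arrow and Debreu (1954). For one firm and commodity space $\mathbb R^m$, that theorem assumes the following.

- Each consumption set is closed, convex and bounded below, and contains a point strictly below the agent's endowment in every coordinate.
- Each utility $v$ is continuous and has no maximum, and $v(x)>v(x')$ implies $v(tx+(1-t)x')>v(x')$ for $0<t<1$.
- The production set $Y$ is closed and convex, with $Y\cap\mathbb R^m_+=Y\cap(-Y)=\{0\}$.

It provides a nonzero, nonnegative price vector, with optimal production and consumption plans, for which demand does not exceed supply.

**Proposition 2** *A quantile equilibrium exists.*

**Proof** *Step 1: finite economies.* For $m=2,4,8,\dots$, divide $(0,1)$ into cells $C_l=((l-1)/m,l/m]\cap(0,1)$, and identify $\mathbb R^m$ with the functions constant on cells. Let $H^m$ equal $H(l/m)+1/m$ on $C_l$ for $l<m$, and $m\int_{C_m}H+1/m$ on $C_m$. Then $H^m\in\mathbb G$, $H^m\ge H\wedge H(1/2)$, and $H^m\to H$ a.e. and in $L^1$. Choose $e_i^m\in\mathbb R^m$ with $\sum_ie_i^m=H^m$ and $e_i^m>E[e_i\mid Z\in C_l]$ on each $C_l$.

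Give agent $i$ the consumption set $\mathbb G\cap\mathbb R^m$, the endowment $e_i^m$ and the utility $\exp U_i$. Take
$$Y:=\Big\{y\in\mathbb R^m:\int_0^zy\le0\text{ for all }z\in[0,1]\Big\}.$$
The hypotheses above hold, so we obtain a price $q^m$ and optimal consumptions $G_i^m$ with $\int_0^z\sum_iG_i^m\le\int_0^zH^m$ for all $z$.

Since $Y$ is a cone, the maximal profit is zero. Since $\mathbf 1_{C_{l+1}}-\mathbf 1_{C_l}\in Y$, the price $q^m$ is nonincreasing. Normalise $\int q^mH^m=1$. The incomes $y_i^m:=\int q^me_i^m$ then sum to $1$ and satisfy $y_i^m\ge E[q^m(Z)e_i]$.

*Step 2: the limit.* We have $q^m(z)\le1/\int_0^z(H\wedge H(1/2))$ and $G_i^m(z)\le C/(1-z)$, with $C$ independent of $m$. By Helly's theorem, along a subsequence $q^m\to q$ and $G_i^m\to G_i$ a.e., and $y_i^m\to y_i$. We take left-continuous limits. Fatou's lemma and Assumption 2(iii) give (Q2) and
$$\int qH\le1,\qquad E[q(Z)e_i]\le y_i,\qquad\limsup_mU_i(G_i^m)\le U_i(G_i)<\infty.$$

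We claim that, for $G\in\mathbb G$,
$$U_i(G)\ge U_i(G_i)\quad\Longrightarrow\quad\int qG\ge y_i.\tag{5}$$
Fix $\varepsilon>0$. Then $U_i(G+\varepsilon H)>U_i(G_i)$. By monotone convergence there is a dyadic step function $\tilde G\in\mathbb G$, vanishing near $0$, with $\tilde G\le G$ and $U_i(\tilde G+\varepsilon H)>U_i(G_i)$. By Fatou's lemma, $U_i(\tilde G+\varepsilon H^m)>U_i(G_i^m)$ for large $m$. This plan is therefore unaffordable, that is, $\int q^m\tilde G+\varepsilon>y_i^m$. Bounded convergence yields $\int qG+\varepsilon\ge y_i$, proving (5).

*Step 3: optimality.* By (5), (3) and (Q2),
$$1=\sum_iy_i\le\int q\Gamma\le\int qH\le1.$$
Hence $\int qH=1$ and $\int qG_i=y_i=E[q(Z)e_i]$.

Suppose $y_i>0$, $\int qG\le y_i$ and $U_i(G)>U_i(G_i)$. For small $t>0$, the function $(1-t)G+ty_iH/2$ is still better than $G_i$ by concavity, and it costs less than $y_i$. This contradicts (5). So $G_i$ is optimal, with finite value, whenever $y_i>0$.

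Some agent has $y_i>0$. Her optimality prevents $q$ from vanishing on an interval $(z,1)$, since $\mathbf 1_{(z,1)}$ would then be free. Thus $q>0$, and every $y_i$ is positive. ∎

### 2.3 Two properties of demand

Fix a quantile equilibrium. The first lemma explains the name of $g_i$: it bounds the dispersion that agent $i$ seeks at fair odds.

**Lemma 2** *On each betting interval, $G_i$ is locally absolutely continuous, and*
$$G_i'(z)\le g_i(G_i(z),z)\quad\text{a.e.}\tag{6}$$

**Proof** Drop the index $i$. Let $s<t$ lie in the interval, with $G(s+)<G(t)$. For small $\delta>0$, choose $x_1<x_2$ with
$$\int_s^t(x_1-G)_+=\int_s^t(G-x_2)_+=\delta.$$
As $\delta\downarrow0$, we have $x_1\downarrow G(s+)$ and $x_2\uparrow G(t)$.

Replace $G$ on $(s,t]$ by $(G\vee x_1)\wedge x_2$. The result lies in $\mathbb G$ and has the same cost, because $q$ is constant there. Optimality and concavity give
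$$u'(x_1)\int_s^tk\,(x_1-G)_+\le u'(x_2)\int_s^tk\,(G-x_2)_+.$$
The set $\{G<x_1\}$ lies to the left of $\{G>x_2\}$, and $k(z')\le k(z)\exp\int_s^t\kappa$ for $s\le z\le z'\le t$. Dividing by $\delta$ and letting $\delta\downarrow0$, we obtain
$$u'(G(s+))\le u'(G(t))\exp\int_s^t\kappa.$$

Since $u'$ is strictly decreasing, $G$ has no jump in the interval. Where $G>0$, the inequality reads $\int_{G(s)}^{G(t)}dx/\tau(x)\le\int_s^t\kappa$, so $G$ is locally Lipschitz there and satisfies (6). The set $\{G=0\}$ is an initial segment, and continuity and monotonicity complete the proof. ∎

**Lemma 3** *For every $i$ and $z\in(0,1)$,*
$$y_i\int_z^1u_i'(G_i)k_i\le2\big[U_i(G_i)-U_i(y_iH/2)\big]\int_z^1q.\tag{7}$$

**Proof** Drop the index and put $Q:=\int_z^1q$. For $0<t<1$, let
$$A_t:=(1-t)G+\frac{ty}2H,\qquad B_t:=A_t+\frac{ty}{2Q}\mathbf 1_{(z,1)}.$$
The function $B_t$ costs $y$. By optimality and concavity,
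$$U(G)\ge U(B_t)\ge(1-t)U(G)+tU(yH/2)+\frac{ty}{2Q}\int_z^1u'(B_t)k.$$
Rearrange, divide by $t$, and apply Fatou's lemma as $t\downarrow0$. ∎

## 3 Clearing the Side Bets

A quantile equilibrium fixes only the laws of the payoffs. We now construct the payoffs themselves.

### 3.1 A lottery over tranches

Think of the endowment as $N$ tranches of equal thickness, the $l$-th paying with probability $\alpha_l$. Each agent's demand is likewise a chain of tranches, ordered from senior to junior, and item $j$ should pay with probability $p_j$. We wish to match demand to supply at random, while preserving seniority within every chain.

Formally, let $I$ be a set of $N$ items partitioned into linearly ordered chains. Write $j^+$ for the successor of $j$, when there is one. A *schedule* is a bijection $\sigma:I\to\{1,\dots,N\}$ with $\sigma(j)<\sigma(j^+)$.

**Lemma 4** *Let $\psi:[0,1]\to[0,1]$ be continuous, nondecreasing and concave, with $\psi(p)\ge p$. Let $1\ge\alpha_1\ge\dots\ge\alpha_N\ge0$ satisfy $\alpha_l\le\psi(\alpha_{l+1})$ for $l<N$. Suppose that $p\in[0,1]^I$ satisfies*
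$$p_j\ge\psi(p_{j^+})\quad\text{whenever }j^+\text{ exists},\tag{8}$$
$$\sum_{j\in A}p_j\le\alpha_1+\dots+\alpha_{|A|}\quad\text{for all }A\subset I.\tag{9}$$
*Then there is a random schedule $\sigma$ with $E\alpha_{\sigma(j)}\ge p_j$ for all $j$.*

Without the chains this is the classical majorisation theorem (Rado 1952). For equally spaced $\alpha_l$ it is closely related to the scheduling polyhedra of Queyranne and Wang (1991).

**Proof** We use induction on $N$, the case $N=1$ being clear. The vectors satisfying (8) and (9) form a compact set $\mathbb K$, and those satisfying the conclusion form a convex set. It therefore suffices to treat extreme points of the convex hull of $\mathbb K$. Such a point $p$ belongs to $\mathbb K$ and is not the midpoint of two distinct points of $\mathbb K$.

*Case 1: equality holds in (9) for a nonempty proper subset $A$.* Since $p$ is nonincreasing along chains, we may take $A$ to be a union of initial segments of chains. The induction hypothesis applies to $A$ with the first $|A|$ tranches. Subtracting the equality for $A$ from (9) shows that it also applies to $I\setminus A$ with the remaining tranches. Concatenate the two schedules.

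*Case 2: some $p_j$ is zero.* The last item of its chain then has value zero. Give that item tranche $N$, and apply the induction hypothesis to the rest.

Suppose that neither case occurs. Then $0<p_j<\alpha_1\le1$ for all $j$. Split the chains into *blocks*, the maximal runs of consecutive items along which (8) is an equality. For each block define a vector $v$, supported on it, as follows. Set $v=1$ at its last item, and $v_j=t_jv_{j^+}$ at its other items, where $t_j\ge0$ is a supergradient of $\psi$ at $p_{j^+}$.

Within a block, concavity gives
$$\psi(p_{j^+}+\varepsilon v_{j^+})\le p_j+\varepsilon v_j$$
for small $\varepsilon$ of *either* sign. Between blocks, (8) is strict. Hence, for any linear combination $v$ of the block vectors and small $\varepsilon$, both $p+\varepsilon v$ and $p-\varepsilon v$ satisfy (8). They also satisfy (9) for all proper subsets.

If there are at least two blocks, we can choose $v\ne0$ with $\sum_jv_j=0$. If (9) is strict for $A=I$, any $v\neq0$ will do. Either possibility contradicts extremality.

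So there is a single block, say $1,\dots,N$ in order, and $\sum_lp_l=\sum_l\alpha_l$. Strictness of (9) for $\{1,\dots,N-1\}$ gives $p_N>\alpha_N$. Backward induction then gives
$$p_l=\psi(p_{l+1})\ge\psi(\alpha_{l+1})\ge\alpha_l\qquad(l<N).$$
This contradicts the equality of the sums. ∎

### 3.2 Sums with given marginals

A *sharing rule* is a vector $\phi=(\phi_1,\dots,\phi_n)$ of nondecreasing functions on $[0,\infty)$ with $\phi_i\ge0$ and $\sum_i\phi_i(x)=x$. Its components are $1$-Lipschitz and vanish at $0$. The sharing rules thus form a compact metrisable space under locally uniform convergence.

In the next theorem, $H$ and the $G_i$ need not come from an economy.

**Theorem 1** *Let $H,G_1,\dots,G_n\in\mathbb G$ be integrable. Suppose there is a concave $J:(0,1)\to(0,\infty)$ such that, for all $i$ and $0<s<t<1$,*
$$G_i(t)-G_i(s)\le\int_s^t\frac{dz}{J(z)}\le H(t)-H(s).\tag{10}$$
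*Then the following are equivalent.*

(i) *There are random variables with quantile functions $G_1,\dots,G_n$ whose sum has quantile function $H$.*

(ii) *$\int_0^z\sum_iG_i\le\int_0^zH$ for all $z\in[0,1]$, with equality at $z=1$.*

(iii) *There is a random sharing rule $\phi$, independent of $S:=H(Z)$, such that $\phi_i(S)$ has quantile function $G_i$ for every $i$.*

**Proof** Clearly (iii) implies (i). The last line of the proof of Proposition 1 shows that (i) implies (ii). Assume (ii), put $Y_i:=G_i(Z)$, and fix $h\in(0,1)$.

*Step 1: the function $\psi$.* Put $\tilde J(p):=J(1-p)$ and $\Psi(p):=\int_{1/2}^pdr/\tilde J(r)$. Define
$$\psi(p):=\sup\{r\in(0,1):\Psi(r)\le\Psi(p)+h\},\qquad0<p<1.$$
This function is continuous and nondecreasing, and $\psi(p)>p$.

Where $\psi(p)<1$, it is the value at time $h$ of the solution of $\dot p_t=\tilde J(p_t)$, $p_0=p$. There,
$$\psi'(p)=\frac{\tilde J(\psi(p))}{\tilde J(p)}=\exp\int_0^h\tilde J'(p_t)\,dt,$$
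with $\tilde J'$ the right derivative. This is nonincreasing in $p$, because $p_t$ increases with $p$ and $\tilde J$ is concave. Elsewhere $\psi=1$. So $\psi$ is concave, and we extend it continuously to $[0,1]$.

*Step 2: spacing.* We claim that, for $x\ge0$,
$$P(Y_i\ge x)\ge\psi\big(P(Y_i\ge x+h)\big)\quad\text{if }P(Y_i\ge x+h)>0,\tag{11}$$
$$P(S\ge x)\le\psi\big(P(S\ge x+h)\big).\tag{12}$$

For (11), let $0<p<P(Y_i\ge x+h)$ and $p<r<\psi(p)$. By (10), $G_i(1-r)\ge G_i(1-p)-h\ge x$. Thus $P(Y_i\ge x)\ge r$. Let $r$ and then $p$ increase to their bounds.

If (12) failed, we could choose $p>P(S\ge x+h)$ and $r$ with $\psi(p)<r<P(S\ge x)$. Then $H(1-p)<x+h$ and $H(1-r)\ge x$. But (10) gives $H(1-p)-H(1-r)\ge\Psi(r)-\Psi(p)>h$, a contradiction.

*Step 3: the lottery.* Let chain $i$ consist of the items $(i,l)$, with $1\le l\le h^{-2}$, for which $p_{il}:=P(Y_i\ge lh)>0$. Let $N$ be the total number of items, and put $\alpha_l:=P(S\ge(l-1)h)$. By (11) and (12), the two conditions of Lemma 4 that involve $\psi$ hold.

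To check (9), note that $E[Y\wedge t]=\min_{z\in[0,1]}\{\int_0^zG_Y+(1-z)t\}$ for $Y\ge0$. So (ii) implies $E[(\sum_iY_i)\wedge t]\le E[S\wedge t]$. If $A$ contains $N_i$ items of chain $i$, then
$$h\sum_{j\in A}p_j\le\sum_iE[Y_i\wedge N_ih]\le E\Big[\Big(\sum_iY_i\Big)\wedge|A|h\Big]\le E[S\wedge|A|h]\le h\sum_{l\le|A|}\alpha_l.$$

Lemma 4 now supplies a random schedule $\sigma$ (empty if $N=0$). For each of her items $j$, give agent $i$ the tranche $x\mapsto(x-(\sigma(j)-1)h)_+\wedge h$. Give the remainder $(x-Nh)_+$ to agent 1. This defines a random sharing rule $\phi^h$, which we take independent of $S$.

If $S\ge(\sigma(i,l)-1)h$, the first $l-1$ tranches of agent $i$ pay in full. Therefore
$$P\big(\phi_i^h(S)\ge(l-1)h\big)\ge E\alpha_{\sigma(i,l)}\ge p_{il}.$$
For fixed $x\ge0$ and all small $h$, it follows that $P(\phi_i^h(S)\ge x)\ge P(Y_i\ge x+2h)$.

*Step 4: the limit.* By compactness, $\phi^h$ converges in law to some $\phi$ along a sequence $h\downarrow0$. Take $\phi$ independent of $S$. Evaluation is continuous, so $\phi_i^h(S)\to\phi_i(S)$ in law. The portmanteau theorem gives $P(\phi_i(S)\ge x)\ge P(Y_i>x)$ for all $x\ge0$.

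Thus $\phi_i(S)$ stochastically dominates $Y_i$. Since $\sum_iE\phi_i(S)=ES=\sum_iEY_i$, the laws coincide. ∎

It would not suffice in (10) to compare the increments of $G_i$ and $H$ directly. Two fair Bernoulli laws and the uniform law on $\{1/4,7/4\}$ pass that comparison and satisfy (ii), but (i) fails.

**Proposition 3** *Let $(q,G_1,\dots,G_n)$ be a quantile equilibrium. Suppose that on each betting interval there is a positive concave $J$ such that (10) holds for all $s<t$ in that interval. Then there is an equilibrium with $\rho=q(Z)$ and $G_{X_i}=G_i$. Its payoffs are functions of $(e,\xi)$, and they are comonotonic conditionally on $\xi$.*

**Proof** Let $(a,b)$ be a betting interval, so that $\Delta(a)=\Delta(b)=0$. The functions $G_i(a+(b-a)\,\cdot)$ and $H(a+(b-a)\,\cdot)$ satisfy condition (ii) of Theorem 1. They satisfy (10) with the concave function $J(a+(b-a)\,\cdot)/(b-a)$. Realise the resulting random sharing rule $\phi$ as a Borel function of $\xi$, and set $X_i:=\phi_i(e)$ on $\{a<Z<b\}$.

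When $Z$ lies in no betting interval, set $X_i:=G_i(Z)$. Since $\Delta'=0$ a.e. on $\{\Delta=0\}$, we have $\sum_iX_i=e$ a.s.

On each event $\{a<Z<b\}$, the variables $X_i$ and $G_i(Z)$ have the same law, and $\rho$ is constant. Hence $G_{X_i}=G_i$ and $E[\rho X_i]=\int qG_i=y_i$. If $X\ge0$ is affordable, (4) gives $\int qG_X\le y_i$, so $V_i(X)\le V_i(X_i)$ by (Q1).

Finally, for given $\xi$, the payoff $X_i$ is nondecreasing in $Z$ on each $(a,b)$, where it a.s. lies between $G_i(a+)$ and $G_i(b-)$. This gives conditional comonotonicity. ∎

## 4 Existence of Equilibria

We first record two obstructions, against which the existence theorems can be measured.

**Proposition 4** *Suppose that an equilibrium exists.*

(i) *For no agent does $u_i'(H(z))k_i(z)$ tend to infinity as $z\uparrow1$.*

(ii) *Suppose that $f$ is bounded and that all agents have the same preferences and endowment. If the allocation is comonotonic, or the kernel has no atom, then $u'(H/n)k$ is nonincreasing.*

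**Proof** Pass to the quantile equilibrium of Proposition 1.

(i) Since $X_i\le e$, we have $G_i\le H$. By (7) and the monotonicity of $q$, there is a constant $C$ with $\int_z^1u_i'(H)k_i\le C(1-z)$ for $z\ge1/2$.

(ii) In either case $\Gamma=H$. Indeed, quantile functions are additive for comonotonic variables, and an atomless kernel leaves no betting interval by Lemma 1. Strict concavity makes all the $G_i$ equal, so $G_i=H/n$.

The function $H$ is positive, with slope at least $1/\sup f$. So $H/n+t\varphi\in\mathbb G$ for $\varphi\in C_c^1(0,1)$ and small $|t|$. Hence $\int u'(H/n)k\varphi=0$ whenever $\int q\varphi=0$, and $u'(H/n)k$ is a positive multiple of $q$. ∎

For smooth $H$, the conclusion of (ii) says $H'(z)\ge n\,g(H(z)/n,z)$. A monotonicity condition of this kind is used by Xia and Zhou (2016).

### 4.1 Any number of agents

**Theorem 2** *Suppose there is a concave $J:(0,1)\to(0,\infty)$ such that $f(x)\le J(F(x))$ for a.e. $x$ with $0<F(x)<1$, and*
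$$g_i(x,z)J(z)\le1\qquad\text{for all }i,\quad0<z<1,\quad0<x\le H(z).\tag{13}$$
*Then an equilibrium exists. Moreover, every quantile equilibrium is realised by an equilibrium as in Proposition 3.*

**Proof** By Proposition 2, it suffices to verify the hypothesis of Proposition 3 for an arbitrary quantile equilibrium. A change of variable gives
$$\int_s^t\frac{dz}{J(z)}=\int_{H(s)}^{H(t)}\frac{f(x)}{J(F(x))}\,dx\le H(t)-H(s).$$
In view of (6) and (13), it remains to show that $G_i\le H$ on each betting interval $(a,b)$.

Since $\Delta(a)=0$ and $\Delta>0$ on $(a,b)$, there are points $s>a$ arbitrarily close to $a$ with $G_i(s)\le\Gamma(s)<H(s)$. Fix one. Suppose that $G_i>H$ somewhere in $(s,b)$, and let $t$ be the infimum of such points. Then
$$G_i(t)-G_i(s)\le\int_s^t\frac{dz}{J(z)}\le H(t)-H(s),$$
so $G_i(t)<H(t)$. As $G_i$ is continuous and $H$ is nondecreasing, this inequality persists just to the right of $t$. That contradicts the definition of $t$. ∎

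Together with Proposition 1, the theorem identifies all equilibrium kernels. Its hypothesis tests each agent separately, and involves neither their number nor the division of wealth.

One convenient choice is $J(z)=\lambda(1-z)$, where $\lambda$ bounds the hazard rate $f/(1-F)$. It then suffices that
$$\lambda\,\sup_x\tau_i(x)\,\sup_p\left(-\frac{pw_i''(p)}{w_i'(p)}\right)_+\le1\qquad\text{for every }i.$$
Lognormal and Pareto laws have bounded hazard rates, and the last supremum is finite for the distortion estimated by Tversky and Kahneman (1992).

**Corollary 1** *Let $f$ be log-concave, and let $\mathcal P$ be a family of pairs $(u,w)$ satisfying Assumption 2, each with nondecreasing risk tolerance. The following are equivalent.*

(i) *For each pair in $\mathcal P$, the function $u'(H)k$ is nonincreasing.*

(ii) *For each pair in $\mathcal P$, the one-agent economy with endowment $e$ has an equilibrium.*

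(iii) *Every finite economy with aggregate endowment $e$ and preferences in $\mathcal P$ has an equilibrium.*

**Proof** Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 4(ii) with $n=1$.

Assume (i), and put $J:=f\circ H$. Then $H'=1/J$, and $J$ is concave because $J'=(\log f)'\circ H$. Differentiating in (i) gives $\tau(H)\kappa\le1/J$. Since $\tau$ is nondecreasing, (13) follows. ∎

The second welfare theorem is also recovered, by the argument of Maskin and Roberts (2008).

**Corollary 2** *Under the hypothesis of Theorem 2, every Pareto optimal allocation with no identically zero payoff is an equilibrium allocation when taken as the initial endowment.*

**Proof** Take an equilibrium for that endowment. No agent is worse off in it, so by Pareto optimality none is better off. Each original payoff is therefore optimal at the equilibrium prices. ∎

**Example 1** Let $e$ be exponential with mean $\mu$. Take
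$$u_i(x)=-\exp(-x/\tau_i),\qquad w_i(p)=\lambda_ip^{\gamma_i}+(1-\lambda_i)\hat w_i(p),$$
where $\lambda_i,\gamma_i\in(0,1]$ and $\hat w_i$ is any smooth convex distortion. The family contains expected utility agents as well as inverse-S agents. *For every $n$ and every division of the endowment, an equilibrium exists if and only if*
$$\max_i\tau_i(1-\gamma_i)\le\mu.$$
Sufficiency follows from the hazard rate criterion, since $-pw_i''\le(1-\gamma_i)w_i'$. Necessity follows from Proposition 4(i), since $u_i'(H(1-p))w_i'(p)$ is at least a positive multiple of $p^{\mu/\tau_i+\gamma_i-1}$.

For identical agents with equal endowments, Proposition 4(ii) shows that a comonotonic equilibrium requires $\mu\ge n\tau(1-\gamma)$. Throughout the range
$$\tau(1-\gamma)\le\mu<n\tau(1-\gamma),$$
equilibria therefore exist, none is comonotonic, and every equilibrium kernel has an atom.

### 4.2 Large finite economies

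With power utilities, (13) is unchanged when the endowment is scaled up. The reason is that it allows one agent to end up holding the whole market. The next theorem removes this limitation when wealth is dispersed.

Fix an integrable law for the per capita endowment, with a bounded density $\bar f$, unbounded support, distribution function $\bar F$ and quantile function $\bar H$. Fix also a constant $K\ge1$ and a finite list $\mathcal P$ of pairs $(u,w)$ satisfying Assumption 2 with $\bar H$ in place of $H$.

**Theorem 3** *Suppose there are $c>0$ and a Borel function $\chi\ge0$, bounded on $(0,z]$ for each $z<1$, such that every pair in $\mathcal P$ satisfies*
$$g(x,z)\le(c+x)\chi(z)\qquad(x>0,\ 0<z<1),\tag{14}$$
*and such that*
$$\limsup_{x\to\infty}\,x\bar f(x)\chi(\bar F(x))<1.\tag{15}$$
*Then there is $n_0<\infty$ with the following property. If $n\ge n_0$, all preferences lie in $\mathcal P$, $e/n$ has density $\bar f$, and $e_i\le Ke/n$ for all $i$, then an equilibrium exists. Moreover, every quantile equilibrium is realised as in Proposition 3.*

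**Proof** Take any quantile equilibrium of such an economy, and note that $H=n\bar H$. All constants below are independent of $n$, of the individual endowments and of the quantile equilibrium.

*Step 1: betting stays away from the top ranks.* Put $L:=\log(c+\bar H)$. By (15), there are $z_0,\theta\in(0,1)$ with $(c+x)\bar f(x)\chi(\bar F(x))\le\theta$ for $x\ge\bar H(z_0)$. A change of variable gives
$$\int_s^t\chi\le\theta\,(L(t)-L(s)),\qquad z_0\le s<t<1.\tag{16}$$

Let $(a,b)$ be a betting interval with $b>z_0$. By (6) and (14), the derivative of $\log(c+\Gamma/n)$ is at most $\chi$ there. Since $\Delta$ vanishes at both ends and is positive in between, we can choose $s<t$, arbitrarily close to $a$ and $b$ respectively, with $\Gamma(s)<H(s)$, $\Gamma(t)>H(t)$ and $t>z_0$. Then
$$L(t)-L(s)<\int_s^t\chi.$$
By (16), this forces $s<z_0$, and then
$$(1-\theta)(L(t)-L(z_0))\le\int_0^{z_0}\chi.$$
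Since $L(1-)=\infty$, there is a constant $z_1<1$ such that all betting intervals lie in $(0,z_1)$.

*Step 2: payoffs are bounded on these ranks.* We have $y_i\le K/n$ and $\sum_iy_i=1$. Also $\sum_i\int G_i=n\int\bar H$. Put $M:=4K\int\bar H$.

At most $n/(4K)$ agents have $\int G_i>M$, and their incomes total at most $1/4$. The agents with $y_i<1/(2n)$ have incomes totalling at most $1/2$. So some agent $j$ has both $\int G_j\le M$ and $y_j\ge1/(2n)$. For her,
$$G_j(z)\le G^*(z):=\frac M{1-z},\qquad\frac{y_jH}2\ge\frac{\bar H}4.$$
Lemma 3 now gives $\int_{z_1}^1q\ge c_1/n$, where
$$c_1:=\min_{\mathcal P}\frac{\int_{z_1}^1u'(G^*)k}{4\,[U(G^*)-U(\bar H/4)]}>0.$$
The denominators are finite by Assumption 2(iii), and positive because $G^*>\bar H$.

For *every* agent, the budget gives $G_i(z_1)\int_{z_1}^1q\le K/n$. Hence $G_i(z_1)\le K/c_1$.

*Step 3: clearing.* By (6) and (14), on every betting interval
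$$G_i'\le\Lambda:=(c+K/c_1)\sup_{(0,z_1]}\chi.$$
On the other hand, $H(t)-H(s)\ge n(t-s)/\sup\bar f$. If $n\ge\Lambda\sup\bar f$, then (10) holds on betting intervals with the constant $J=\sup\bar f/n$. Apply Propositions 2 and 3. ∎

**Example 2** Let $e/n$ be lognormal, its logarithm having standard deviation $s>0$. Let each pair in $\mathcal P$ have $u'(x)=x^{-\eta}$ with $\eta>0$, and $w\in C^2[0,1]$ with $w'>0$ on $[0,1]$. Then $\chi$ may be taken constant, and (15) holds. So all sufficiently large economies in Theorem 3 have an equilibrium, however small the fixed $s$ is.

Suppose in addition that the agents are identical and equally endowed, and that
$$\eta s<\sup_z\kappa(z)\,\Phi'(\Phi^{-1}(z)),$$
where $\Phi$ is the standard normal distribution function. This holds for small $s$ whenever $w$ is not convex. By Proposition 4(ii), there is no equilibrium for $n=1$ and no comonotonic equilibrium for any $n$. Every equilibrium kernel has an atom.

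**Example 3** Suppose that $x\bar f(x)/(1-\bar F(x))\to\zeta\in(1,\infty)$, as for a Pareto tail. Let $u_i'(x)=x^{-\eta_i}$. Let $w_i$ be convex near $1$, with $-pw_i''(p)/w_i'(p)\to1-\gamma_i$ as $p\downarrow0$, where $0<\gamma_i\le1$. The Tversky–Kahneman distortion is of this kind.

Take $\chi=\max_i\kappa_i/\eta_i$. Then (15) becomes
$$\zeta(1-\gamma_i)<\eta_i\qquad\text{for every type }i.$$
Conversely, $u_i'(H(1-p))w_i'(p)=p^{\eta_i/\zeta+\gamma_i-1+o(1)}$. By Proposition 4(i), a single agent with $\zeta(1-\gamma_i)>\eta_i$ precludes equilibrium for every finite $n$. The constant $1$ in (15) is therefore best possible.

## 5 Mutual Fund Theorem and CAPM

To use a bank account as numéraire we need $E\rho<\infty$. This is automatic if $e$ is bounded away from zero. The following criterion also covers Example 2.

**Lemma 5** *Suppose that $k_i(z)\le Cz^{-\delta_1}$ and $u_i'(H(z)/n)\le Cz^{-\delta_2}$ on $(0,1/2)$ for all $i$, where $\delta_1,\delta_2\ge0$ and $\delta_1+\delta_2<1$. Then $\int q<\infty$ in every quantile equilibrium.*

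**Proof** Let $z\in(0,1/2)$ be a zero of $\Delta$. Since $\Delta\ge0$, left continuity gives $\Gamma(z)\ge H(z)$. So $x:=G_i(z)\ge H(z)/n$ for some $i$.

For small $\varepsilon>0$, subtract $\varphi:=(G_i-x+\varepsilon)_+\mathbf 1_{(0,z]}$ from $G_i$. Put $d:=\int\varphi>0$. This saves at least $q(z)d$. As $\varphi$ is nondecreasing on $(0,z]$, Chebyshev's integral inequality bounds the loss of value by
$$u_i'(x-\varepsilon)\,\frac{Cz^{-\delta_1}}{1-\delta_1}\,d.$$
Spend $q(z)d$ on a constant payment over $(1/2,1)$. For small $\varepsilon$, this gains at least
$$q(z)\,d\;\frac{\int_{1/2}^1u_i'(G_i+1)k_i}{\int_{1/2}^1q}.$$
By optimality, letting $\varepsilon\downarrow0$ gives $q(z)\le C'z^{-\delta_1-\delta_2}$, with $C'$ independent of $z$.

If $\Delta$ has no zero in $(0,1/2)$, then $q$ is constant there. Otherwise, for small $z$ let $b\ge z$ be the first zero. Then $q(z)=q(b)\le C'z^{-\delta_1-\delta_2}$. In both cases $q$ is integrable. ∎

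Now let $W=(W^1,\dots,W^d)$ be a Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_t)$ and $\mathcal F=\mathcal F_T$. Write $B:=W^1$. There is a bank account of price $1$ in zero net supply, and there are $m$ stocks in unit supply. Stock $l$ pays a dividend $D_l>0$ at time $T$.

The individual dividends may depend on all of $W$. We assume only that their sum satisfies
$$e=\sum_lD_l=H\big(\Phi(B_T/\sqrt T)\big).\tag{17}$$
Each agent initially owns nonnegative shares of the stocks, and $e_i$ is the total dividend on those shares. The lottery required by Assumption 1 is
$$\xi:=\Phi\big((2B_{T/2}-B_T)/\sqrt T\big).$$

A *trading equilibrium* consists of Itô price processes $S_l$ with $S_l(T)=D_l$, and self-financing strategies that clear all markets. Each strategy must maximise the agent's criterion $V_i$ among self-financing strategies with nonnegative wealth. Completeness of the market is not required.

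**Theorem 4** *In the model (17), let $(\rho,X_1,\dots,X_n)$ be an equilibrium supplied by Theorem 2 or Theorem 3, and suppose that $E\rho<\infty$. Then*
$$S_l(t):=\frac{E[\rho D_l\mid\mathcal F_t]}{E[\rho\mid\mathcal F_t]}$$
*are the prices of a trading equilibrium with terminal wealths $X_i$. In it:*

(i) *Every agent trades only the bank account and the market portfolio $S_M:=\sum_lS_l$.*

(ii) *The appreciation rates $b_l$ of the stocks and $b_M$ of the market satisfy, $dt\otimes dP$-a.e., $b_M\ge0$ and*
$$b_l=\beta_lb_M,\qquad\beta_l:=\frac{d\langle\log S_l,\log S_M\rangle}{d\langle\log S_M\rangle}.$$

The passage from a static to a dynamic equilibrium follows Duffie and Huang (1985). The use of a single Brownian factor follows Chamberlain (1988).

**Proof** Write $\rho/E\rho=\varphi(B_T)$ and $e=\Upsilon(B_T)$. Here $\varphi>0$ is nonincreasing and $\Upsilon$ is strictly increasing. Let $dQ=\varphi(B_T)\,dP$. For $0<t<T$, the density process is a smooth, nonincreasing function of $B_t$. It is therefore the stochastic exponential of $-\int_0^\cdot\vartheta\,dB$ for some $\vartheta\ge0$. Put $\tilde B:=B+\int_0^\cdot\vartheta\,dt$. Under $Q$, the process $(\tilde B,W^2,\dots,W^d)$ is a Brownian motion with the martingale representation property.

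For $0<t<T$, we have $S_M(t)=v(t,B_t)$. Here $v(t,x)=E\Upsilon(Y)$, where $Y$ has density proportional to
$$\varphi(y)\exp\Big(-\frac{(y-x)^2}{2(T-t)}\Big).$$
Differentiation under the integral is justified because $E\rho$ and $E[\rho e]$ are finite and $T-t<T$. It gives
$$v_x(t,x)=\frac{\operatorname{Cov}(\Upsilon(Y),Y)}{T-t}>0.$$
Thus $dS_M=v_x\,d\tilde B$, with a coefficient that does not vanish.

Both $X_i$ and $\rho$ are functions of the path of $B$. So $x_i(t):=E^Q[X_i\mid\mathcal F_t]\ge0$ satisfies $dx_i=\pi_i\,d\tilde B$ for some $\pi_i$. Let agent $i$ hold $\pi_i/v_x$ units of the market portfolio. Her initial wealth is $E^Qe_i=E^QX_i$, so this strategy replicates $X_i$. Since $\sum_ix_i=S_M$, these holdings sum to one, and the bank balances sum to zero.

Any nonnegative self-financing wealth process is a $Q$-supermartingale. Its terminal value therefore satisfies the static budget constraint. This proves optimality, and with it (i).

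Finally, $S_l$ is a positive $Q$-martingale, so
$$\frac{dS_l}{S_l}=\sigma_{l1}\,d\tilde B+\sum_{j\ge2}\sigma_{lj}\,dW^j.$$
Put $\sigma_M:=v_x/v>0$. Then $b_l=\sigma_{l1}\vartheta$, $b_M=\sigma_M\vartheta$ and $\beta_l=\sigma_{l1}/\sigma_M$, which gives (ii). ∎

Here the opportunity set is endogenous and generally stochastic, and the kernel may have atoms. The mutual fund theorem of He and Zhou (2011) thus does not apply, although two-fund separation survives. Side bets appear as path dependence in the payoffs, and are executed by trading the market portfolio. We do not assert that the positions in it are nonnegative.

## 6 Conclusions

Under the conditions of Theorems 2 and 3, probability distortion is compatible with exact equilibrium among finitely many agents. Prices and payoff laws are determined by a convex problem for quantile functions. Where agents want more risk than the economy supplies, the kernel becomes flat, and a lottery over tranches clears their bets. What limits this mechanism is the largest individual appetite for gambling, rather than the total.

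Our results require strictly concave utilities. They do not cover S-shaped utilities or goal-reaching agents, whose quantile functions can jump and so violate Lemma 2. We have also not treated endowments with atoms, the borderline case of (15), or dynamic implementation when the aggregate dividend depends on several factors.
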